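# Markdown pricing from listings with few prices: a fourth-power law for ticket reselling

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A platform wants to sell one ticket before a deadline using a markdown, that is, a price path that never rises. Its data are past listings, each of which used at most $k$ prices, and their sale dates. Hidden quality and market shocks may make demand arbitrarily dependent across dates. We ask how close such data can bring the platform to the best markdown. **Academic/practical relevance:** Alley et al. convert fixed-price sale probabilities into a time-varying policy by treating periods as independent. We remove that assumption and require only that valuations have finite means. We keep the assumptions that buyers are not strategic and that logged prices are exogenous given the controls. **Methodology:** We add rare, shallow, random discounts to a markdown. We then compare revenues through low-degree polynomials of sale indicators, whose means the data determine. **Results:** With unlimited data, and in the worst case over horizons, the minimax fraction of revenue lost is $k^{-4}$ up to logarithmic factors. The best policy that itself uses $k$ prices can lose order $1/k$. For bounded valuations and horizons between $\varepsilon^{-1/2}$ and any fixed power of $1/\varepsilon$, regret $\varepsilon$ takes $\exp(\tilde\Theta(\varepsilon^{-1/4}))$ listings if their price paths are chosen in advance. If the benchmark may also raise prices, a constant loss remains until $k$ is of the order of the square root of the horizon. These results concern information rather than computation, and their constants are large. **Managerial implications:** Under these assumptions, fixed-price listings with sale dates already secure 40% of the optimal markdown revenue. Listings with more prices support a policy that is far more finely tuned than any in the data.

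Keywords: Pricing, Revenue Management, Unobserved Heterogeneity, Offline Learning

## 1. Introduction

A resale platform that buys a ticket must know what it can earn by repricing that ticket until the event. Alley et al., working with StubHub, answer this question in three steps. They estimate the probability that a ticket eventually sells at its listed price. They difference these probabilities over time to obtain demand in each period. Finally, they optimize a price calendar. In their backtest, the calendar raises the return on investment from 7% to 11%.

This raises a basic question. *What can listings that rarely change price reveal about a policy that changes price all the time?* Three features make it hard.

- *Persistent hidden factors* - Whatever makes a seat attractive today is likely to do so tomorrow. Hidden factors of this kind make demand dependent across periods, even when prices are randomized.

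- *Censored feedback* - A listing reveals one sale date. It reveals no valuations, and nothing at all after the sale.

- *No overlap* - The policy to be deployed may use thousands of prices. No logged listing follows it, so reweighting cannot evaluate it.

In fact, the revenue of a given markdown can remain uncertain by a constant factor, for any fixed number of prices per listing. We show that a nearly optimal markdown can be learned nonetheless, and we determine how nearly.

**Contributions:** All results assume non-strategic buyers and exogenous logs (Assumption 1).

1. *A guarantee under arbitrary dependence.*

   (a) Take any demand model that reproduces the sale dates of $k$-price markdowns. Compute its best markdown and apply Algorithm 1, a random discounting rule that uses no data. The result loses a fraction $O(k^{-4}\log^6k)$ of the optimal markdown revenue, for every horizon and price range (Theorem 1).

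   (b) For valuations in $[0,1]$, we give a finite-sample version based on uniformly random logs (Theorem 2).

2. *Matching limits.*

   (a) For horizons of order $k^2$ or more, no method beats order $k^{-4}$, even with adaptive $k$-price experiments. A single hidden variable with $O(k)$ values causes this loss (Theorem 3).

   (b) For logs designed in advance and horizons between $\varepsilon^{-1/2}$ and a fixed power of $1/\varepsilon$, the sample complexity of regret $\varepsilon$ is $\exp(\tilde\Theta(\varepsilon^{-1/4}))$ (Corollary 1). Here $\tilde\Theta$ hides powers of $\log(1/\varepsilon)$.

   (c) No horizon-free vanishing loss is possible against calendars that may rise (Proposition 2).

**Managerial insights:** A pricing simulator should be checked against the dates on which listings sell, including listings whose prices were cut. Matching eventual sale probabilities alone can overstate a ticket's value without bound (Example 1). Small random discounts are a cheap hedge against what the data cannot show. They also yield an explicit safety buffer for buying tickets (§4.1).

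## 2. Literature review

We draw on work in dynamic pricing, in learning posted prices, and in polynomial approximation.

### 2.1. Dynamic pricing and learning

Gallego and van Ryzin (1994) and Ma et al. (2018) price perishable inventory under independent demand. Lazear (1986) explains markdowns by uncertainty about a common valuation, and Sweeting (2012) documents falling prices in ticket resale. Adamczyk et al. (2015) and Penumatsa and Udwani (2026) give approximation guarantees for sequential pricing with correlated valuations.

Choosing a markdown under a known distribution is the max-buying problem with a price ladder of Aggarwal et al. (2004). Our preliminary Proposition 1 adapts their geometric rounding. It loses $O(\log k/k)$.

On the learning side, Jin et al. (2024) show that polynomially many samples suffice under arbitrary correlation when entire valuation vectors are observed. Singla and Wang (2023) obtain polynomial rates from sale feedback alone when valuations are independent. Castiglioni et al. (2026) learn joint distribution functions from one-bit queries, without a limit on the number of prices in a query. Bian et al. (2024) bound demand at prices missing from an offline data set. Cheung et al. (2017) limit price changes in the deployed policy, whereas we limit them only in the data.

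To our knowledge, no earlier work determines the loss from combining arbitrary dependence, sale feedback and few prices per listing.

#### 2.1.1. Comparison with Alley et al.

Alley et al. use an instrument to separate the effect of price from hidden confounders. We take that step as accomplished and study the next one. Their equation (18) fits independent periods to eventual sale probabilities, which can fail badly under dependence.

EXAMPLE 1. Let a hidden quality $\xi$ satisfy $P(\xi\ge t)=2^{-t}$ for $t=1,\dots,H$. The buyer in period $t$ has valuation $2^t\mathbf 1\{\xi\ge t\}$. A calendar can sell only in the first period with price at most $2^t$, so it earns at most 1.

Now let periods be independent, with valuation $2^t$ with probability $q_t$ and zero otherwise. Set $q_H=2^{-H}$ and $q_t=2^{-t-1}/(1-2^{-t-1})$ for $t<H$. Then $\prod_{t\ge s}(1-q_t)=1-2^{-s}$. Hence the two models have the same eventual sale probability for every fixed price and listing date. Yet in the second model, the calendar with prices $2^t$ earns at least $H/4$.

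The example concerns the method and is not evidence about the StubHub data.

### 2.2. Polynomial approximation

Linial and Nisan (1990) show that the probability of a union of $L$ events is approximately determined by intersections of about $\sqrt L$ of them; see also Nisan and Szegedy (1994). We need a version for trees. It is implicit in quantum search by electrical networks (Belovs and Reichardt 2012, Belovs 2013, Montanaro 2018) together with the polynomial method (Beals et al. 2001). We prove it directly as Lemma 2 and claim no novelty for its idea.

Our lower bound uses a variant of the dual polynomial of Špalek (2008), hidden among random coordinates in the spirit of Sherstov (2011). The new ingredient is the random discounting, which protects revenue in exactly the scenarios where the polynomial fails.

## 3. Learning markdowns under dependent demand

There are $H$ periods. Let $V_t\ge0$ be the highest valuation among buyers in period $t$. The vector $V=(V_1,\dots,V_H)$ has an arbitrary law $P$ with finite means. Everything is conditional on the observed ticket features and any control variable.

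A *calendar* is a vector $\pi\in(0,\infty]^H$, where $\infty$ means not listed. Its sale date is $D(\pi)=\min\{t:V_t\ge\pi_t\}$, with $\min\emptyset=\infty$. Its revenue $r(\pi,V)$ is $\pi_{D(\pi)}$, or zero if there is no sale. Write $R_P(\pi)=\mathbb E_P\,r(\pi,V)$.

A *markdown* is a nonincreasing calendar. For a markdown, with $\max\emptyset=0$,
$$r(\pi,V)=\max\{\pi_t:V_t\ge\pi_t\}.\tag{1}$$
Let $\mathrm{OPT}(P)$ be the largest expected revenue of a markdown. It is attained, because (1) is upper semicontinuous in $\pi$. The *regret* of a rule is $\mathrm{OPT}(P)$ minus the expected revenue of the calendar it returns.

If $V$ is exchangeable, for instance i.i.d. given hidden quality, then $\mathrm{OPT}(P)$ is the optimum over all calendars. Indeed, the right side of (1) bounds the revenue of any calendar, and sorting the prices leaves its mean unchanged.

A *$k$-price calendar* has at most $k$ maximal runs of constant finite price. Let $S_P(\sigma,t)=P(D(\sigma)>t)$. Laws $P$ and $Q$ are *$k$-equivalent* if $S_P(\sigma,t)=S_Q(\sigma,t)$ for every $k$-price markdown $\sigma$ and every $t$.

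**Assumption 1**

(a) (Non-strategic buyers) *The vector $V$ does not depend on the calendar.*

(b) (Exogenous logs) *Each logged listing has a fresh draw of $V$ from $P$, independent of its calendar and of earlier listings.*

(c) (Feedback) *The log records each listing's calendar and sale date.*

### 3.1. Method

A simple rounding already transfers revenue between equivalent laws.

PROPOSITION 1. *Let $B>1$ and let $\zeta$ be uniform on $[0,1)$. Round the prices of a markdown $\pi$ down to $\{B^{j+\zeta}:j\in\mathbb Z\}$, obtaining $\pi'$. If $P$ and $Q$ are $k$-equivalent, then*
$$\mathbb E\,R_P(\pi')\ \ge\ \rho\,R_Q(\pi),\qquad \rho=(1-B^{-k})\frac{1-1/B}{\ln B}.$$
*Moreover, the sale-date laws of $k$-price markdowns determine a markdown that earns any prescribed fraction below $\rho$ of $\mathrm{OPT}(P)$.*

Appendix A gives the proof. Taking $B=3.5,\ 2,\ 1.4$ secures 40%, 63% and 81% for $k=1,\ 3,\ 10$. To do better for large $k$, we round coarsely in only a few random places.

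Fix $M=2^\ell\ge4$, and put
$$\gamma=M^{-2},\qquad k_M=\big\lceil1200\sqrt M(\ln M)^{3/2}\big\rceil .$$
The *grid* consists of the prices $e^{\gamma j}$, $j\in\mathbb Z$. For $0\le i\le\ell$, a *block of depth $i$* is a set
$$\{e^{\gamma j}:\ a2^{\ell-i}\le j<(a+1)2^{\ell-i}\},\qquad a\in\mathbb Z.$$
Blocks of depth 0 contain $M$ prices, and blocks of depth $\ell$ are singletons. Any two blocks are nested or disjoint.

**Algorithm 1** Random discounting of a markdown $\pi$

1: *Round every finite price down to the grid.*

2: *Select every singleton block. Select each block of depth $i<\ell$ independently with probability $2^{i/2}/M$.*

3: *Replace each finite price by the lowest price in the largest selected block containing it. Return the result $\tilde\pi$.*

The maximal selected blocks partition the grid into intervals, so $\tilde\pi$ is a markdown.

The exponent four arises as follows, ignoring logarithms. Suppose buyers just miss the price in about $M$ blocks. Discounting one random block then captures the sale. This cuts a fraction $1/M$ of the prices by a fraction $1/M$, at cost $M^{-2}$. If near misses are fewer, deciding whether a sale occurred is a search through a tree with about $M$ nodes. A polynomial of degree about $\sqrt M$ performs that search. Thus $k\approx\sqrt M$ prices give a loss of $M^{-2}\approx k^{-4}$.

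### 3.2. Revenue guarantees

For finite samples we use the ladder $\mathcal L=\{e^{-\gamma j}:0\le j\le M\lceil2M\ln M\rceil\}$. A *ladder markdown* has prices in $\mathcal L\cup\{\infty\}$. Let $\Delta(P,Q)$ be the maximum of $|S_P(\sigma,t)-S_Q(\sigma,t)|$ over dates $t$ and $k_M$-price ladder markdowns $\sigma$.

LEMMA 1. *For each markdown $\pi$ there is a bounded function $F_\pi(V)\ge0$ with the following properties.*

a. *For every $V$, with the expectation taken over Algorithm 1,*
$$F_\pi(V)\ge(1-3\gamma)\,r(\pi,V),\qquad \mathbb E\,r(\tilde\pi,V)\ge(1-5\gamma)F_\pi(V).$$

b. *If $P$ and $Q$ are $k_M$-equivalent, then $\mathbb E_PF_\pi=\mathbb E_QF_\pi$.*

c. *If $P,Q$ are laws on $[0,1]^H$ and $\pi$ is a ladder markdown, then $|\mathbb E_PF_\pi-\mathbb E_QF_\pi|\le M^{4k_M}\Delta(P,Q)$.*

The lemma is proved in appendices B and C.

THEOREM 1 **(Transfer of revenue)**. *Let $P$ and $Q$ be $k_M$-equivalent. For every horizon $H$ and every markdown $\pi$,*
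$$\mathbb E\,R_P(\tilde\pi)\ge(1-8/M^2)\,R_Q(\pi).$$
*If $\pi$ is an optimal markdown for $Q$, then $\mathbb E\,R_P(\tilde\pi)\ge(1-16/M^2)\,\mathrm{OPT}(P)$.*

The model $Q$ need not resemble $P$ in any other respect. This suggests the following procedure.

**Algorithm 2** Learning a markdown from $n$ listings

1: *For each listing, draw a tuple $\omega$ of $k_M$ independent uniform pairs $(s_j,p_j)\in\{1,\dots,H\}\times\mathcal L$. Post the markdown $\sigma^\omega_t=\min\{p_j:s_j\le t\}$.*

2: *With $K=(H|\mathcal L|)^{k_M}$, set $\hat S(\omega,t)=\frac Kn\sum_{i=1}^n\mathbf 1\{\omega_i=\omega,\ D_i>t\}$.*

3: *Find a law $Q$ on $(\mathcal L\cup\{0\})^H$ minimizing $\max_{\omega,t}|\hat S(\omega,t)-S_Q(\sigma^\omega,t)|$.*

4: *Apply Algorithm 1 to the best ladder markdown for $Q$.*

THEOREM 2 **(Finite samples)**. *Under Assumption 1, if valuations lie in $[0,1]$ and $n\ge(HM)^{20k_M}$, then Algorithm 2 has regret at most $18/M^2$.*

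Both theorems are proved in appendix D.

### 3.3. Optimality of the guarantees

THEOREM 3 **(Lower bound)**. *Let $d\ge1$ be an integer, let $H\ge32d^2$, and let Assumption 1 hold. Suppose that one of the following holds.*

a. *The log contains only $k$-price calendars, with $2k\le d$. They may be non-monotone and adaptively chosen, and their sale-date laws may be known exactly.*

b. *The log contains at most $2^d$ listings. Their calendars are arbitrary, but are chosen before any outcome is seen.*

*Then every rule, even a randomized one that may return any calendar, has regret at least $d^{-4}/(3\cdot10^6)$ under some law on $[0,1]^H$. This law is a mixture of at most $d+2$ laws with independent periods, and under it a markdown is optimal among all calendars.*

To summarize, consider rules that know the sale-date law of every $k$-price markdown. Let $\varepsilon^*(k)$ be the smallest fraction of $\mathrm{OPT}(P)$ that such a rule can lose, in the worst case over $H$ and $P$.

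COROLLARY 1 **(Fourth-power law)**. *There are absolute constants $c,C>0$ such that:*

a. *For $k\ge2$,*
$$c\,k^{-4}\le\varepsilon^*(k)\le C\,k^{-4}(\ln k)^6.$$

b. *Fix $A>1/2$, let $\varepsilon$ be small, and let $\varepsilon^{-1/2}\le H\le\varepsilon^{-A}$. Let $n$ be the least size of a log designed in advance that permits regret at most $\varepsilon$ under every law on $[0,1]^H$. Then*
$$c\,\varepsilon^{-1/4}\le\ln n\le CA\,\varepsilon^{-1/4}\big(\ln\tfrac1\varepsilon\big)^{5/2}.$$

Appendix E contains the proofs.

*Remark.* The learned policy can be much better than every logged policy. If all $V_t$ equal one uniform variable on $[0,1]$, then $k$ prices earn at most $k/(2k+2)$, while $\mathrm{OPT}\to1/2$ as $H\to\infty$. Also, the first inequality of Theorem 1 fails without the discounts. For each $k$, appendix E exhibits a markdown that earns at least 0.93 under one law and at most 0.5 under a $k$-equivalent law.

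## 4. Implications for ticket reselling

### 4.1. Purchasing a ticket

Alley et al. buy a ticket when its predicted revenue exceeds its listed price $T^0$ by a tuned buffer. Theorem 1 supplies a buffer with a guarantee.

Let $Q$ be $k_M$-equivalent to the true law $P$, where both are conditional on the information available at purchase. Buy when $(1-8\gamma)\mathrm{OPT}(Q)\ge T^0$, and resell with the discounted optimal markdown for $Q$. Every purchase then has nonnegative expected profit.

Moreover, $(1-8\gamma)\mathrm{OPT}(Q)\ge(1-16\gamma)\mathrm{OPT}(P)$. Whether or not the rule buys, its expected profit is therefore within $16\gamma\,\mathrm{OPT}(P)$ of that of a trader who knows $P$ and uses markdowns.

### 4.2. Calendars that may rise

If the benchmark may raise prices, the number of prices needed grows with the horizon.

PROPOSITION 2. *Let valuations lie in $[0,1]$.*

a. *In either setting of Theorem 3, if $H>32d^2$, every rule falls short of the best calendar by at least $1/50$ under some law.*

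b. *There is an absolute constant $C$ such that the following holds for $0<\varepsilon<1$ and $k\ge C\sqrt H\ln(2H/\varepsilon)$. If all $k$-price calendars have the same sale-date laws under $P$ and $Q$, then $|R_P(\pi)-R_Q(\pi)|\le\varepsilon$ for every calendar $\pi$.*

Part (b) is essentially the result of Linial and Nisan (1990). Both parts are proved in appendix F.

## 5. Conclusions and Discussions

Independence across periods is not needed to learn a good markdown from exogenous logs. With $k$ prices per listing, the unavoidable loss is $k^{-4}$ up to logarithms. It is attained by fitting any model that matches the logs and adding a few random discounts.

Several limitations remain. The bounds differ by logarithmic factors. The constants are large, so Proposition 1 is the better guarantee at small $k$. Algorithm 2 is not computationally efficient. We treat one ticket, and its seller observes no new market signals during the sale. Finally, we do not determine the sample complexity when experiments are both adaptive and unrestricted in their number of prices.

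## References

Adamczyk M, Borodin A, Ferraioli D, de Keijzer B, Leonardi S (2015) Sequential posted price mechanisms with correlated valuations. arXiv:1503.02200.

Aggarwal G, Feder T, Motwani R, Zhu A (2004) Algorithms for multi-product pricing. *ICALP*, 72–83.

Alley M, Biggs M, Hariss R, Herrmann C, Li M, Perakis G. Pricing for heterogeneous products: Analytics for ticket reselling. Working paper.

Beals R, Buhrman H, Cleve R, Mosca M, de Wolf R (2001) Quantum lower bounds by polynomials. *Journal of the ACM* 48(4):778–797.

Belovs A (2013) Quantum walks and electric networks. arXiv:1302.3143.

Belovs A, Reichardt BW (2012) Span programs and quantum algorithms for st-connectivity and claw detection. *ESA*, 193–204.

Bian Z, Wang L, Qi Z (2024) A tale of two cities: Pessimism and opportunism in offline dynamic pricing. arXiv:2411.08126.

Castiglioni M, Lunghi A, Marchesi A (2026) The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868.

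Cheung WC, Simchi-Levi D, Wang H (2017) Dynamic pricing and demand learning with limited price experimentation. *Operations Research* 65(6):1722–1731.

Gallego G, van Ryzin G (1994) Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science* 40(8):999–1020.

Jin B, Kesselheim T, Ma W, Singla S (2024) Sample complexity of posted pricing for a single item. arXiv:2406.00819.

Lazear EP (1986) Retail pricing and clearance sales. *American Economic Review* 76(1):14–32.

Linial N, Nisan N (1990) Approximate inclusion-exclusion. *Combinatorica* 10(4):349–365.

Ma W, Simchi-Levi D, Zhao J (2018) Dynamic pricing (and assortment) under a static calendar. arXiv:1811.01077.

Montanaro A (2018) Quantum-walk speedup of backtracking algorithms. *Theory of Computing* 14(15):1–24.

Nisan N, Szegedy M (1994) On the degree of Boolean functions as real polynomials. *Computational Complexity* 4:301–313.

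Penumatsa S, Udwani R (2026) Sequential pricing with deadlines and correlated buyers. arXiv:2607.04027.

Sherstov AA (2011) The pattern matrix method. *SIAM Journal on Computing* 40(6):1969–2000.

Singla S, Wang Y (2023) Bandit sequential posted pricing via half-concavity. arXiv:2312.12794.

Špalek R (2008) A dual polynomial for OR. arXiv:0803.4516.

Sweeting A (2012) Dynamic pricing behavior in perishable goods markets: Evidence from secondary markets for Major League Baseball tickets. *Journal of Political Economy* 120(6):1133–1172.

## Appendix A: Proof of Proposition 1

For finite $\pi_t$, the variable $\log_B(\pi_t/\pi'_t)$ is uniform on $[0,1)$. When $\pi$ sells, (1) gives $r(\pi',V)\ge\pi'_{D(\pi)}$. Hence, under every law $Q$,
$$\mathbb E\,R_Q(\pi')\ge\frac{1-1/B}{\ln B}\,R_Q(\pi).\tag{2}$$

Fix $\pi'$ and write $r=r(\pi',V)$. For $x>0$, let $E_x$ be the event that $V_t\ge\pi'_t$ for some $t$ with $x\le\pi'_t<B^kx$. These periods form an interval and use at most $k$ prices. So $E_x$ is the event that a $k$-price markdown sells by a given date. Therefore $L(\pi')=\int_0^\infty P(E_x)\,dx$ is the same for all $k$-equivalent laws.

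Since $\{x\le r<B^kx\}\subseteq E_x\subseteq\{r\ge x\}$, integration gives
$$(1-B^{-k})R_Q(\pi')\le L(\pi')\le R_P(\pi').$$
Together with (2), this proves the first claim. For the second, nearly maximize $L$ over all rounded markdowns and use the same inequalities with $Q=P$. ∎

## Appendix B: A polynomial for searching a tree

Let $G$ be a finite nonempty set. Let $\mathcal F$ be a family of nonempty subsets of $G$, any two nested or disjoint, that includes all singletons. The *parent* of a member is the smallest member strictly containing it. Give the members weights $c_J>0$ with $\sum_{J\ni p}1/c_J\le4$ for every $p\in G$.

For $z\in\{0,1\}^{\mathcal F}$, call $J$ *on* if $z_J=1$ and *off* otherwise. Let $w(z)$ be the total weight of the members that have no parent or whose parent is on.

LEMMA 2. *Let $W\ge w(0)$ and $0<\epsilon<1$. There is a polynomial $f$ of degree at most $14\sqrt W\lceil8\ln(4/\epsilon)\rceil$, with $f(0)=0$ and $0\le f\le1$ on $\{0,1\}^{\mathcal F}$, such that:*

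a. *$f(z)\ge1-\epsilon$ if, for some $p\in G$, all members containing $p$ are on;*

b. *$f(z)\le\epsilon$ if no singleton is on and $w(z)\le W$.*

*Proof.* For $u\in\mathbb R^G$ write $u(J)=\sum_{p\in J}u_p$. Define
$$\langle u,v\rangle=12\,u(G)v(G)+\sum_{J\in\mathcal F}\frac{u(J)v(J)}{c_J}.$$
This is an inner product because $\mathcal F$ includes the singletons. Define a vector $\psi$ and a self-adjoint operator $A_z$ by
$$\langle\psi,u\rangle=\sqrt{12}\,u(G),\qquad\langle u,A_zv\rangle=\sum_{J\in\mathcal F}(1-z_J)\frac{u(J)v(J)}{c_J}.$$
Then $\|\psi\|\le1$, the spectrum of $A_z$ lies in $[0,1]$, and $A_z$ is affine in $z$.

Let $m=\lceil7\sqrt W\rceil$, and let $T_m$ be the Chebyshev polynomial of degree $m$. The polynomial
$$g(\lambda)=\frac{1-T_m(1-2\lambda)}{2m^2\lambda}$$
has degree $m-1$ and satisfies $g(\sin^2\phi)=\sin^2(m\phi)/(m\sin\phi)^2$. Thus $g(0)=1$, and on $[0,1]$ we have $0\le g\le1$ and $\lambda g(\lambda)\le m^{-2}$.

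Put $h(z)=\langle\psi,g(A_z)\psi\rangle$. This is a polynomial in $z$ of degree at most $7\sqrt W$, with values in $[0,1]$ on the cube.

In case (a), let $u$ be the indicator of $p$. Then $A_zu=0$ and $\|u\|^2\le16$. Since $g\ge0$ and $g(0)=1$,
$$h(z)\ge\langle\psi,u\rangle^2/\|u\|^2\ge3/4.$$

In case (b), the maximal off members partition $G$. Each has no parent or has a parent that is on, so their total weight is at most $W$. By Cauchy–Schwarz, $u(G)^2\le W\langle u,A_zu\rangle$ for every $u$. Taking $u=g(A_z)\psi$ gives
$$h(z)^2\le12W\langle\psi,A_zg(A_z)^2\psi\rangle\le12W\,h(z)/m^2.$$
So $h(z)\le12/49<1/4$. This applies in particular to $z=0$.

Finally, let $s=\lceil8\ln(4/\epsilon)\rceil$ and $\alpha(y)=\Pr(\mathrm{Bin}(s,y)\ge s/2)$, a polynomial of degree at most $s$. By Hoeffding's inequality, $\alpha\le\epsilon/4$ on $[0,1/4]$ and $\alpha\ge1-\epsilon/4$ on $[3/4,1]$. The polynomial $f(z)=\big(\alpha(h(z))-\alpha(h(0))\big)^2$ has all the stated properties. ∎

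## Appendix C: Proof of Lemma 1

By (1), rounding down to the grid retains a fraction $e^{-\gamma}\ge1-\gamma$ of the revenue for every $V$. We may therefore assume that $\pi$ is on the grid, provided we prove $F_\pi\ge(1-\gamma)^2r(\pi,V)$ in that case. Write $r=r(\pi,V)$.

**Step 1: Construction.** For $x>0$, let $G_x$ be the set of grid prices in $[x,M^2x]$, and let $\mathcal F_x$ be the family of blocks contained in $G_x$. Then $|G_x|\le2M^2\ln M+1$. Give a block of depth $i$ the weight $c_J=2^{i/2}$. Since $\sum_{i\ge0}2^{-i/2}<4$, the weight condition of appendix B holds.

The maximal members of $\mathcal F_x$ comprise at most $2M\ln M+1$ blocks of depth 0 and at most two blocks of each greater depth. As $M\ge4$,
$$w(0)\le2M\ln M+1+7\sqrt M\le5M\ln M.$$
The two children of a block $J$ have total weight $2\sqrt2\,c_J$. Hence
$$w(z)\le5M\ln M+3\sum_{J\text{ on}}c_J.\tag{3}$$

Let $f_x$ be the polynomial of Lemma 2 with $W=11M\ln M$ and $\epsilon=\gamma$. Because $\lceil8\ln(4M^2)\rceil\le25\ln M$, its degree is at most $k_M$. For $J\in\mathcal F_x$, define
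$$z^x_J=\mathbf 1\{\text{for some }t:\ x\le\pi_t\le\max J\ \text{ and }\ V_t\ge\min J\},$$
and set
$$F_\pi(V)=\int_0^\infty f_x(z^x)\,dx.$$
The integrand is piecewise constant in $x$. It vanishes above the largest finite price of $\pi$, so $F_\pi$ is bounded.

**Step 2: Lower bound on $F_\pi$.** Suppose $r>0$ and $r/M^2\le x\le r$. Then $r\in G_x$, and the period $t=D(\pi)$ shows that every block of $\mathcal F_x$ containing $r$ is on. By Lemma 2(a), $f_x(z^x)\ge1-\gamma$. Integrating over these $x$ gives $F_\pi\ge(1-\gamma)^2r$.

**Step 3: Upper bound on $F_\pi$.** Fix $V$. Probabilities in this step and the next refer to Algorithm 1. Call a block $J$ *live* if some period has $\pi_t\in J$ and $V_t\ge\min J$. Let $U$ be the largest value of $\min J$ over selected live blocks, or zero if there are none. We claim that
$$\Pr(U\ge x)\ge(1-\gamma)f_x(z^x)\qquad\text{for all }x>0.\tag{4}$$

If $r\ge x$, the singleton $\{r\}$ is live and selected, so the left side equals 1.

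Suppose $r<x$. Let $J\in\mathcal F_x$ be on, as witnessed by period $t$. Since $\pi_t\ge x>r$, equation (1) forces $V_t<\pi_t$. Thus
$$\min J\le V_t<\pi_t\le\max J.$$
So $J$ is live and is not a singleton. It is selected with probability $c_J/M$, and its selection implies $U\ge x$. There are three cases.

- No block is on. Then $f_x(z^x)=0$.
- Some block is on, and $\sum_{J\text{ on}}c_J\le2M\ln M$. By (3) and Lemma 2(b), $f_x(z^x)\le\gamma\le1/M\le\Pr(U\ge x)$.
- $\sum_{J\text{ on}}c_J>2M\ln M$. Then $\Pr(U<x)\le\exp(-\sum_{J\text{ on}}c_J/M)\le\gamma$, while $f_x\le1$.

This proves (4). Integrating gives $\mathbb EU\ge(1-\gamma)F_\pi$.

**Step 4: Cost of the discounts.** Order the finitely many live blocks by decreasing $\min J$, breaking ties in favor of smaller blocks. Let $J^*$ be the first selected one, when it exists. Then $U=\min J^*$.

The event $\{J^*=J\}$ depends only on the selection of $J$ and of blocks preceding it. None of these strictly contains $J$. Conditional on this event, the blocks strictly containing $J$ therefore keep their original selection probabilities.

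Condition on $J^*=J$, and let period $t$ witness that $J$ is live. Then $\tilde\pi_t=\min J'$ for a selected block $J'\supseteq J$. In particular $\tilde\pi_t\le V_t$, so $r(\tilde\pi,V)\ge\tilde\pi_t$ by (1). If $J'\ne J$ has depth $i$, then $\min J'\ge(1-2^{-i}/M)\min J$. Consequently,
$$\mathbb E[r(\tilde\pi,V)\mid J^*=J]\ \ge\ \Big(1-\sum_{i\ge0}\frac{2^{i/2}}M\cdot\frac{2^{-i}}M\Big)\min J\ \ge\ (1-4\gamma)\min J.$$
Hence $\mathbb E\,r(\tilde\pi,V)\ge(1-4\gamma)\mathbb EU\ge(1-5\gamma)F_\pi$. This completes part (a).

**Step 5: The data determine the mean of $F_\pi$.** Expand $f_x$ on the cube in multilinear form:
$$f_x(z)=\sum_{\mathcal S\subseteq\mathcal F_x,\ |\mathcal S|\le k_M}a_{\mathcal S}\prod_{J\in\mathcal S}(1-z_J).$$
Let $t_x$ be the last period with $\pi_t\ge x$, or zero if there is none. Given $\mathcal S$, define
$$\sigma_t=\min\{\min J:\ J\in\mathcal S,\ \pi_t\le\max J\}.$$
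The set of eligible blocks grows with $t$, so $\sigma$ is a markdown with at most $|\mathcal S|$ prices. By the definition of $z^x$,
$$\prod_{J\in\mathcal S}(1-z^x_J)=\mathbf 1\{D(\sigma)>t_x\}.$$
Thus $\mathbb E_Pf_x(z^x)$ is a fixed linear combination of survival probabilities of $k_M$-price markdowns. Tonelli's theorem gives part (b).

For part (c), only $x\le1$ contributes. The lowest ladder price is the bottom of a block of depth 0. So every price of $\sigma$ lies in $\mathcal L$ or exceeds 1, and prices above 1 may be replaced by $\infty$.

Since $0\le f_x\le1$ on the whole cube, Möbius inversion gives $|a_{\mathcal S}|\le2^{|\mathcal S|}$. Using $|\mathcal F_x|\le2|G_x|$,
$$\sum_{\mathcal S}|a_{\mathcal S}|\le(1+2|\mathcal F_x|)^{k_M}\le(8M^2\ln M+5)^{k_M}\le M^{4k_M}.$$
Integrating over $0<x\le1$ proves (c). ∎

## Appendix D: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** By Lemma 1(a) and (b),
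$$\mathbb E\,R_P(\tilde\pi)\ge(1-5\gamma)\mathbb E_PF_\pi=(1-5\gamma)\mathbb E_QF_\pi\ge(1-8\gamma)R_Q(\pi).$$
Algorithm 1 always returns a markdown, so exchanging $P$ and $Q$ gives $\mathrm{OPT}(Q)\ge(1-8\gamma)\mathrm{OPT}(P)$. Combining the two inequalities proves the second claim. ∎

**Proof of Theorem 2.** Write $k=k_M$. We have $|\mathcal L|\le M^3$ and $\min\mathcal L\le\gamma$.

Let $\mathrm{OPT}_{\mathcal L}$ denote the optimum over ladder markdowns. Given any markdown, replace prices above 1 by $\infty$, round the others down to the grid, and raise those below $\min\mathcal L$ to $\min\mathcal L$. By (1), this loses at most $\gamma$ for every $V$. So $\mathrm{OPT}_{\mathcal L}(P)\ge\mathrm{OPT}(P)-\gamma$.

Each $\hat S(\omega,t)$ is unbiased for $S_P(\sigma^\omega,t)$, with variance at most $K/n$. The largest of these $KH$ errors therefore has mean at most $K\sqrt{H/n}$.

Rounding $V$ down to $\mathcal L\cup\{0\}$ gives a feasible law in step 3 with the same survival probabilities as $P$ on the ladder. Every $k$-price ladder markdown that is ever listed equals some $\sigma^\omega$. Hence $\Delta(P,Q)$ is at most twice the largest error, and
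$$M^{4k}\,\mathbb E\Delta(P,Q)\le2M^{4k}(HM^3)^k\sqrt H\,(HM)^{-10k}\le2M^{-3k}\le\gamma/2.$$

Put $\chi=8\gamma+M^{4k}\Delta(P,Q)$. Conditional on the data, Lemma 1(a) and (c) give $\mathbb E\,R_P(\tilde\pi)\ge R_Q(\pi)-\chi$ for every ladder markdown $\pi$. The same holds with $P$ and $Q$ exchanged.

Algorithm 1 maps ladder markdowns to ladder markdowns, so $\mathrm{OPT}_{\mathcal L}(Q)\ge\mathrm{OPT}_{\mathcal L}(P)-\chi$. The output of Algorithm 2 thus earns at least $\mathrm{OPT}(P)-\gamma-2\chi$. Since $\mathbb E\chi\le8.5\gamma$, the regret is at most $18\gamma$. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

LEMMA 3. *For each $d\ge1$ there are probability measures $\nu_0,\nu_1$ on $[0,1]$, each with at most $d+1$ support points, whose moments agree through order $d$. They satisfy $\nu_0(\{0\})\ge1/2$ and $\nu_1([1/(4d^2),1])=1$.*

*Proof.* Take the nodes $\theta_0=1/(4d^2)$ and $\theta_j=j^2/d^2$ for $1\le j\le d$. Lagrange interpolation gives $q(0)=\sum_{j=0}^d\lambda_jq(\theta_j)$ for every polynomial $q$ of degree at most $d$. Here $\lambda_0>0$, and for $j\ge1$,
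$$|\lambda_j|=\frac1{4j^2-1}\prod_{1\le i\le d,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{4j^2-1}\cdot\frac{2(d!)^2}{(d-j)!(d+j)!}\le\frac2{4j^2-1}.$$
These bounds sum to at most 1.

Let $\nu_0$ put mass 1 at zero and mass $|\lambda_j|$ at each node with $\lambda_j<0$. Let $\nu_1$ put mass $\lambda_j$ at each node with $\lambda_j>0$. Their moments of orders $0,\dots,d$ agree, and their common total mass is at most 2. Normalizing completes the proof. ∎

**Proof of Theorem 3.**

*Construction.* Let $N=32d^2$, and set $V_t=0$ for $t>N$. Let $\mathcal A\subset\{1,\dots,N\}$ contain exactly one period from each pair $\{2i-1,2i\}$. For $t\le N$, put
$$\delta=\frac1{40N},\qquad a_t=1-2\delta t,\qquad b_t=a_t+\delta\,\mathbf 1\{t\notin\mathcal A\},\qquad\eta=\frac1{1+100N^2}.$$
Then $0.95\le a_t\le b_t<1$ and $b_{t+1}<a_t$. For $j\in\{0,1\}$, define a law $P_j$ as follows.

- With probability $1-\eta$, the ticket is *ordinary*. Independently in each period, $V_t=b_t$ with probability $1/(10N)$, and $V_t=0$ otherwise.
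- With probability $\eta$, the ticket is *special*, and we draw $\theta\sim\nu_j$. For $t\notin\mathcal A$, set $V_t=a_t$. Independently for $t\in\mathcal A$, set $V_t=a_t$ with probability $\theta$, and $V_t=0$ otherwise.

Each $P_j$ is a mixture of at most $d+2$ product laws. The markdowns below post $a_N$ after period $N$.

Given any calendar $\pi$, let $\pi'_t=a_t$ if $\pi_t\le a_t$, and $\pi'_t=b_t$ otherwise. This is a markdown. If $\pi$ sells at $t$, then $V_t\ge\pi'_t\ge\pi_t$. By (1), $\pi'$ earns at least as much as $\pi$. So markdowns are optimal among all calendars, and regrets are nonnegative.

*The two laws require different decisions.* Call a calendar *low* if $\pi_t\le a_t$ for some $t\le N$ outside $\mathcal A$, and *high* otherwise. Let
$$\beta=(1-\eta)\,\mathbb E[\max_tV_t\mid\text{ordinary}].$$
For an ordinary ticket, the first buyer has the largest valuation. That buyer arrives in any given period $t\le N$ with probability between $0.9/(10N)$ and $1/(10N)$. Note also that $(1-\eta)\delta/(10N)=\eta/4$.

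The markdown $b$ earns $\beta$ from ordinary tickets. Under $P_1$, it sells a special ticket with probability at least $1-(1-1/(4d^2))^{16d^2}\ge1-e^{-4}$. Hence $\mathrm{OPT}(P_1)\ge\beta+0.93\eta$.

Now lower one price of $b$ outside $\mathcal A$ to $a_t$. This costs at most $\eta/4$ on ordinary tickets and sells every special ticket. Hence $\mathrm{OPT}(P_0)\ge\beta+0.7\eta$.

A high calendar never sells a special ticket with $\theta=0$. So it earns at most $\beta+0.5\eta$ under $P_0$.

A low calendar has a period $t\notin\mathcal A$ with $\pi_t\le a_t$. It gives up at least $\delta$ whenever the first ordinary buyer arrives at $t$. So it earns at most $\beta-0.225\eta+\eta$ under $P_1$.

Thus every calendar has regret at least $\eta/7$ under one of the two laws.

*The data do not distinguish them.* Say that a logged calendar $\sigma$ *touches* period $t\le N$ if $\sigma_t\le a_t$. Let $\mathcal T$ be the set of periods it touches up to a given date. A special ticket survives that date with probability zero if $\mathcal T\not\subseteq\mathcal A$, and with probability $\int(1-\theta)^{|\mathcal T|}d\nu_j$ otherwise.

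Call $\sigma$ *revealing* if it touches at least $d+1$ periods and the first $d+1$ all lie in $\mathcal A$. By Lemma 3, a calendar that is not revealing has the same sale-date law under $P_0$ and $P_1$.

In case (a), fix any $\mathcal A$. Within a run of constant price, the touched periods form an initial segment, because $a_t$ is nonincreasing. So the first $d+1$ touched periods, if they exist, form at most $k$ intervals. The set $\mathcal A$ contains no three consecutive periods, and $d+1>2k$. Hence no $k$-price calendar is revealing. The rule's output has the same distribution under both laws, and the two regrets sum to at least $\eta/7$.

In case (b), choose $\mathcal A$ uniformly at random. A fixed calendar is revealing with probability at most $2^{-d-1}$. By a union bound and averaging, there is an $\mathcal A$ for which, with probability at least $1/2$ over the design, no logged calendar is revealing. Conditional on any such design, the data have the same distribution under both laws. The two regrets then sum to at least $\eta/14$.

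In both cases, one law has regret at least $\eta/28\ge d^{-4}/(3\cdot10^6)$. ∎

For the remark in §3.3, take $d=2k$ and keep only special tickets. The two resulting laws are $k$-equivalent. The markdown $b$ earns at least 0.93 under one and at most 0.5 under the other.

**Proof of Corollary 1.** For the lower bound in (a), use Theorem 3(a) with $d=2k$ and note that $\mathrm{OPT}\le1$. For the upper bound, we may assume $k\ge k_4$ by enlarging $C$. Take the largest power of two $M$ with $k_M\le k$. Then $M\ge c'k^2/(\ln k)^3$ for an absolute constant $c'>0$. Choose any law consistent with the data and apply Theorem 1.

For (b), let $d$ be the largest integer with $d^{-4}/(3\cdot10^6)>\varepsilon$. Then $d$ is of order $\varepsilon^{-1/4}$, and $32d^2\le\varepsilon^{-1/2}\le H$. Theorem 3(b) gives $n>2^d$. Conversely, apply Theorem 2 with the smallest admissible $M$ such that $18/M^2\le\varepsilon$. It gives $\ln n\le20k_M\ln(HM)$, which is the stated bound. ∎

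## Appendix F: Proof of Proposition 2

For (a), modify the construction in appendix E by setting $a_t=1/2$ and $\eta=0.8$. An ordinary ticket now has $V_t=1/2$ for $t\le N$ outside $\mathcal A$, has $V_{N+1}=1$, and has zero valuations otherwise.

Under either law, a low calendar earns at most $1/2$, and the constant price $1/2$ earns exactly that. Under $P_0$, a high calendar earns at most $0.2+0.8/4=0.4$. Under $P_1$, posting $1/2$ on $\mathcal A$ and 1 elsewhere earns at least $0.2+0.4(1-e^{-4})>0.59$.

So every calendar falls short of the best one by at least 0.09 under one of the laws. The indistinguishability argument is unchanged, and gives a loss of at least $0.09/4>1/50$.

For (b), fix a calendar $\pi$ and a date $t$. Apply Lemma 2 to the singletons of $\{1,\dots,t\}$, with unit weights, $W=H$ and $\epsilon=\varepsilon/(4H)$. With $z_s=\mathbf 1\{V_s\ge\pi_s\}$, the resulting polynomial is within $\epsilon$ of $\mathbf 1\{D(\pi)\le t\}$. Its degree is at most $k$ if $C$ is large enough.

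Each monomial in the variables $1-z_s$ is the no-sale indicator of a calendar that is listed in at most $k$ periods. Hence $|S_P(\pi,t)-S_Q(\pi,t)|\le2\epsilon$. Each probability of sale on a given date then differs by at most $4\epsilon$. Since sale prices are at most 1, revenues differ by at most $4H\epsilon=\varepsilon$. ∎
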